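\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\def\mA{\mathbf{A}}\def\mB{\mathbf{B}}\def\mC{\mathbf{C}}\def\mD{\mathbf{D}}
\def\mE{\mathbf{E}}\def\mH{\mathbf{H}}\def\mI{\mathbf{I}}\def\mL{\mathbf{L}}
\def\mM{\mathbf{M}}\def\mN{\mathbf{N}}\def\mP{\mathbf{P}}\def\mQ{\mathbf{Q}}
\def\mR{\mathbf{R}}\def\mU{\mathbf{U}}\def\mV{\mathbf{V}}\def\mW{\mathbf{W}}
\def\mX{\mathbf{X}}\def\mY{\mathbf{Y}}\def\mZ{\mathbf{Z}}
\def\me{\mathbf{e}}\def\mw{\mathbf{w}}\def\mx{\mathbf{x}}\def\my{\mathbf{y}}
\def\mLam{\mathbf{\Lambda}}\def\mSig{\mathbf{\Sigma}}
\def\mPsi{\mathbf{\Psi}}\def\mGam{\mathbf{\Gamma}}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}

\title{A Short Proof of the Limit Theorems for the\\ Multilayer Random Dot Product Graph}
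\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Jones and Rubin-Delanchy that the unfolded adjacency spectral embedding of a multilayer random dot product graph recovers the latent positions uniformly, up to a linear transformation, with asymptotically Gaussian error. The only outside tools are the inequalities of Bernstein and Weyl and the Lindeberg--Feller theorem. We use no Davis--Kahan theorem, Procrustes alignment, leave-one-out singular vectors or high moment estimates. For a fixed number of layers, the proof also sharpens the uniform rate and allows the average degree to be any positive power of the number of nodes. The original statement needs two qualifications, concerning extremely sparse layers and rapidly growing numbers of layers, and we give counterexamples to it in both regimes.
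\end{abstract}

\tableofcontents

\section{Introduction}

A network is often analysed by mapping its nodes to points in Euclidean space, using the leading singular vectors of its adjacency matrix. Under the random dot product graph and its generalisation, this practice rests on two facts: every point is close to the latent position of its node, and the error at a given node is approximately Gaussian \cite{A16,L17,RCTP}. Jones and Rubin-Delanchy \cite{JRD} extended both facts to collections of undirected, directed and bipartite graphs with a shared set of nodes. Their estimator, the unfolded adjacency spectral embedding (UASE), has since been used to embed dynamic networks \cite{GJR} and has been adapted to dynamic multiplex networks in discrete \cite{BSG} and continuous \cite{CCS} time.

The difficulty in such results is that the singular vectors depend on the noise by which they are multiplied. The argument of \cite{JRD}, which builds on \cite{L17,LATLP}, aligns the sample and population singular vectors and then estimates eight residual matrices, the hardest of them by exchangeability. Two other methods are well established. The leave-one-out method \cite{AFWZ,CCFM,Xie,ZT} compares the singular vectors with those of an auxiliary graph for each node. The series method of Eldridge, Belkin and Wang \cite{EBW} and Cape, Tang and Priebe \cite{CTP} expands them in powers of the noise, and controls these powers by high moment estimates of the kind in \cite[Lemma 7.10]{EKYY}.

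Our proof starts from the expansion in \cite{CTP}, which is the closest earlier argument, and shortens it in two ways. First, only the first two powers of the noise need row-wise estimates. Each further power costs a bounded factor in the maximum row norm, by a trivial row sum bound, while it gains a power of $n$ in the spectral norm. The expansion can therefore be stopped after boundedly many terms. Second, the theorems only ask for an invertible linear transformation, and one can be chosen for which the errors have exact formulas. This removes the alignment step. The transformation is borrowed from factor analysis: up to scaling it is the matrix $H_{NT,3}$ of Bai and Ng \cite{BN}, where identity \eqref{idY} below also appears.

Section \ref{sec:model} sets out the model and the theorems, and Section \ref{sec:examples} gives the two counterexamples. Section \ref{sec:comparison} compares our argument with earlier ones, and Section \ref{sec:conclusion} concludes. The Appendix contains the complete proof, which uses no result from \cite{JRD}.

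\section{The multilayer random dot product graph}\label{sec:model}

We recall the definitions of \cite{JRD}, with the sparsity factors built in.

\begin{definition} (The multilayer random dot product graph).\\
For $1\le r\le k$, fix $\mLam_r\in\mathbb{R}^{d\times d_r}$ and bounded sets $\mathcal{X}\subset\mathbb{R}^d$, $\mathcal{Y}_r\subset\mathbb{R}^{d_r}$ with $\mx^\top\mLam_r\my\in[0,1]$ on $\mathcal{X}\times\mathcal{Y}_r$. Let $\xi_1,\ldots,\xi_n\in\mathcal{X}$ and $\upsilon^{(r)}_1,\ldots,\upsilon^{(r)}_{n_r}\in\mathcal{Y}_r$ be random. Given sparsity factors $\rho,\epsilon_1,\ldots,\epsilon_k\in[0,1]$, let $\mX$ and $\mY^{(r)}$ have rows $\rho^{1/2}\xi_i^\top$ and $\rho^{1/2}\upsilon_j^{(r)\top}$, and put
\[
\mLam_{\epsilon,r}=\epsilon_r\mLam_r,\qquad \mP^{(r)}=\mX\mLam_{\epsilon,r}\mY^{(r)\top}.
\]
Given the positions, the edges $\mA^{(r)}_{ij}\sim\mathrm{Bern}(\mP^{(r)}_{ij})$ of all layers are drawn independently. In a \textit{bipartite} layer this is done for every pair $(i,j)$. The other layers are square with zero diagonal: in a \textit{directed} layer we draw the entries with $i\ne j$, and in an \textit{undirected} layer we draw those with $i<j$ and symmetrise. The \textit{unfoldings} are $\mA=[\mA^{(1)}|\cdots|\mA^{(k)}]$ and $\mP=[\mP^{(1)}|\cdots|\mP^{(k)}]$.
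\end{definition}

\begin{definition} (Unfolded adjacency spectral embeddings).\\
Let $\mSig$ be the diagonal matrix of the $d$ largest singular values of $\mA$, and let the columns of $\mU$ and $\mV$ be corresponding left and right singular vectors. The left UASE is $\mX_\mA=\mU\mSig^{1/2}$. The $r$th right UASE $\mY^{(r)}_\mA$ consists of the $n_r$ rows of $\mV\mSig^{1/2}$ that belong to layer $r$.
\end{definition}

\subsection{Asymptotics and sparsity}\label{subsec:asymptotics}

We write $f\lesssim g$ if for each $\alpha>0$ there is a constant $C$ such that $\mathbb{P}(f>Cg)\le n^{-\alpha}$ for all large $n$. This is what \cite{JRD} calls ``$f=\mathrm{O}(g)$ almost surely''. The spectral norm is $\|\cdot\|$, the largest Euclidean norm of a row is $\tti{\cdot}$, and the largest absolute row sum is $\|\cdot\|_\infty$. We abbreviate
\[
m=n\rho,\qquad \ell=\log n,\qquad s=\sum_r\epsilon_r,\qquad \epsilon=\Bigl(\sum_r\epsilon_r^2\Bigr)^{1/2},\qquad \tau_r=\epsilon_r+\ell/m .
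\]
The following conditions are assumed throughout.
\begin{itemize}
\item The $\xi_i$ are i.i.d.\ copies of a vector $\xi$, and for each $r$ the $\upsilon_j^{(r)}$ are i.i.d.\ copies of a vector $\upsilon_r$. The dependence between these samples is arbitrary. The matrices $\Delta_X=\mathbb{E}[\xi\xi^\top]$ and $\Delta_{Y,r}=\mathbb{E}[\upsilon_r\upsilon_r^\top]$ are invertible, and $n_r/n\to c_r\in(0,\infty)$.
\item For some fixed $\kappa$, we have $\epsilon_1=\cdots=\epsilon_\kappa=1$ and $[\mLam_1|\cdots|\mLam_\kappa]$ has rank $d$.
\item Either $\rho=1$ or $\rho\to0$, and $m\ge n^\gamma$ for some fixed $\gamma>0$.
\item If $k$ grows with $n$, then $k\le n$, $\max_r n_r=\mathrm{O}(n)$ and $s=\mathrm{O}(m^{1/2})$.
\end{itemize}
For fixed $k$, these follow from the hypotheses of \cite{JRD}. In particular, the condition $\rho=\omega(n^{-1/2}\log^c n)$ imposed there implies ours, whatever the value of $c$.

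To treat fixed and growing $k$ together, we fix an integer $q\ge3$ and set
\begin{equation}\label{rates}
\delta=(s\ell/m)^{1/2},\qquad \eta=s^{q-2}\ell m^{-1/2}+(nm)^{1/2}\delta^q,\qquad \theta=n^{-1/2}(\ell^{1/2}+\eta).
\end{equation}
Note that $\delta\to0$. When $k$ is fixed we take $q>2/\gamma$, and the notation reduces to
\begin{equation}\label{fixedk}
s,\epsilon=\mathrm{O}(1),\qquad \eta\to0,\qquad \theta\sim(\log n/n)^{1/2}.
\end{equation}

\subsection{Theoretical results}

\begin{theorem}[Two-to-infinity norm bound]\label{consistency}
There are random matrices $\mL\in\mathrm{GL}(d)$ and $\mR_r\in\mathbb{R}^{d_r\times d}$ with $\mL\mR_r^\top=\mLam_{\epsilon,r}$ such that, for each $r$,
\[
\tti{\mX_\mA-\mX\mL}\lesssim\theta,\qquad
\tti{\mY^{(r)}_\mA-\mY^{(r)}\mR_r}\lesssim\tau_r^{1/2}\theta,\qquad
\tti{\mX_\mA\mL^{-1}-\mX}\lesssim\theta .
\]
If $\mLam_{\epsilon,r}$ has rank $d_r$, so that $\mR_r^+=\mR_r^\top(\mR_r\mR_r^\top)^{-1}$ is defined, then also
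\[
\tti{\mY^{(r)}_\mA\mR_r^+-\mY^{(r)}}\lesssim\epsilon^{1/2}\epsilon_r^{-1}\tau_r^{1/2}\theta ,
\]
and the factor $\epsilon^{1/2}$ may be omitted when $d_r=d$.
\end{theorem}

The transformations are
\begin{equation}\label{defL}
\mL=(\mU^\top\mX)^{-1}\mSig^{1/2},\qquad \mR_r=\mLam_{\epsilon,r}^\top\mL^{-\top},
\end{equation}
with $\mL=\mI$ on the negligible event that $\mU^\top\mX$ or $\mSig$ is singular. Thus $\mX_\mA\mL^{-1}=\mU\mU^\top\mX$ is the projection of $\mX$ onto the estimated subspace.

For the second theorem, let $g(p)=p(1-p)$ if $\rho=1$ and $g(p)=p$ if $\rho\to0$, and define
\begin{gather*}
\Delta_{\mLam,Y}=\sum_{r\le\kappa}c_r\mLam_r\Delta_{Y,r}\mLam_r^\top,\qquad
\mGam(\mx)=\sum_{r\le\kappa}c_r\mLam_r\,\mathbb{E}\bigl[g(\mx^\top\mLam_r\upsilon_r)\upsilon_r\upsilon_r^\top\bigr]\mLam_r^\top,\\
\mGam_r(\my)=\mathbb{E}\bigl[g(\xi^\top\mLam_r\my)\xi\xi^\top\bigr].
\end{gather*}

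\begin{theorem}[Central limit theorem]\label{CLT}
Suppose that $\eta\to0$, let $\mL$ and $\mR_r$ be as above, and fix $i$. If $\sum_{r>\kappa}\epsilon_r^2\to0$ then, for almost every $\mx$ under the law of $\xi$, conditional on $\xi_i=\mx$,
\[
n^{1/2}(\mX_\mA\mL^{-1}-\mX)_i^\top\ \xrightarrow{\ d\ }\ \mathcal{N}\bigl(\mathbf{0},\Delta_{\mLam,Y}^{-1}\mGam(\mx)\Delta_{\mLam,Y}^{-1}\bigr).
\]
If $\epsilon_r=1$ and $\mLam_r$ is invertible then, for almost every $\my$ under the law of $\upsilon_r$, conditional on $\upsilon^{(r)}_i=\my$,
\[
n^{1/2}(\mY^{(r)}_\mA\mR_r^{-1}-\mY^{(r)})_i^\top\ \xrightarrow{\ d\ }\ \mathcal{N}\bigl(\mathbf{0},\mLam_r^{-1}\Delta_X^{-1}\mGam_r(\my)\Delta_X^{-1}\mLam_r^{-\top}\bigr).
\]
\end{theorem}

Suppose that $k$ is fixed. Then Theorem \ref{CLT} contains \cite[Theorem 3]{JRD}, by \eqref{fixedk} and the assumption made there that $\epsilon_r\to0$ for $r>\kappa$. The four rates asserted in \cite[Theorem 2]{JRD} are, in the order of Theorem \ref{consistency},
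\begin{equation}\label{original}
(\ell/m)^{1/2},\qquad(\ell/m)^{1/2},\qquad(\epsilon\ell/m)^{1/2},\qquad\bigl(\ell/(\epsilon_rm)\bigr)^{1/2}.
\end{equation}
Theorem \ref{consistency} improves the first three by a factor of $\rho^{1/2}$. It gives the fourth whenever $\epsilon_r=\Omega(\log n/n)$, since then $\tau_r=\mathrm{O}(\epsilon_r/\rho)$. The next section shows that the fourth rate is false in general below this threshold, and discusses growing $k$.

\section{Sparsity and growth considerations}\label{sec:examples}

In both of the following examples, every layer is bipartite with $n_r=2n$, $d_r=1$ and $\upsilon_r=1$. The examples apply to every admissible choice of $\mL$.

\subsection{Very sparse layers}

Take $k=2$, $d=1$ and $\xi=\mLam_1=\mLam_2=\rho=\epsilon_1=1$, and let $\epsilon_2=\lambda/n$ with $1\le\lambda=\mathrm{o}(\ell)$. Suppose that $\mL$ attains the third rate in \eqref{original}, so that the entries of $\mX_\mA$ are uniformly $(1+\mathrm{o}(1))\mL$. We have $\mY^{(2)}_\mA=\mA^{(2)\top}\mX_\mA/\|\mX_\mA\|^2$ and $\mR_2=\epsilon_2/\mL$. Hence the first entry of $\mY_\mA^{(2)}\mR_2^+$ is $(1+\mathrm{o}(1))N/\lambda$, where $N\sim\mathrm{Bin}(n,\lambda/n)$ is the first column sum of $\mA^{(2)}$. For any constant $C>0$ and $t=\lceil C(\lambda\ell)^{1/2}\rceil$,
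\[
\mathbb{P}(N=t)\ge(\lambda/t)^te^{-2\lambda}=n^{-\mathrm{o}(1)}.
\]
The error therefore exceeds $\frac C2(\ell/\lambda)^{1/2}$ with probability $n^{-\mathrm{o}(1)}$, which contradicts the fourth rate in \eqref{original}.

\subsection{Growing numbers of layers}

The hypotheses of \cite{JRD} permit any $k=\mathrm{o}(n)$, which is too generous. Let $\xi$ be uniform on the standard basis $\{\me_1,\me_2\}$ of $\mathbb{R}^2$, let $\mLam_1=\me_2$ and $\mLam_r=\me_1$ for $r\ge2$, and take every $\epsilon_r=1$, $\rho=n^{-0.1}$ and $k=\lceil n^{0.95}\rceil$. After reordering, $\mA$ is block diagonal with one block for each community. With probability tending to one, the block of $\me_2$ has row and column sums $\mathrm{O}(n\rho)$, and so has squared norm $\mathrm{O}(n^{1.8})$. The Gram matrix of two rows of the other block is $2kn\rho(\mI+\mathrm{o}_{\mathbb{P}}(1))$, which is of order $n^{1.85}$. That block thus supplies both leading singular values, and $\mX_\mA$ vanishes on the community $\me_2$. It follows that $\tti{\mX_\mA\mL^{-1}-\mX}\ge n^{-0.05}$ for every $\mL$, whereas the third rate in \eqref{original} is $\mathrm{O}(n^{-0.2})$.

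Some restriction on $k$ is therefore necessary. We do not claim that ours is optimal, but it covers the range in which the remainder $\epsilon^2k^{1/2}\ell\rho^{-1/2}n^{-3/4}$ discarded in \cite{JRD} is small enough to discard. To see this, note that $s\le\epsilon^2k^{1/2}$.
\begin{itemize}
\item If that remainder is $\mathrm{o}(n^{-1/2})$, then $(s\ell)^2=\mathrm{o}(\rho n^{1/2})$, and $q=3$ gives $\eta\to0$.
\item If it is $\mathrm{O}((\ell/m)^{1/2})$, then $s^2\ell=\mathrm{O}(n^{1/2})$, and $q=4$ gives $\theta=\mathrm{O}((\ell/m)^{1/2})$ for $\rho\ge(\ell/n)^{1/2}$.
\end{itemize}
Two further differences from \cite{JRD} arise only when $k$ grows. Our fourth bound carries the factor $\epsilon^{1/2}$ if $d_r<d$. Our left central limit theorem asks that the layers $r>\kappa$, which do not appear in the limiting covariance, be negligible collectively as well as individually.

\section{Comparison with existing methods}\label{sec:comparison}

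The proof in \cite{JRD} passes through eleven auxiliary results. Its exchangeability step bounds a single row with failure probability $\mathrm{O}(n^{-1/2})$, so a further argument is needed to bound all rows at once. Our proof has three auxiliary results, and works conditionally on the latent positions.

The shortest earlier proof of this kind known to us is that of \cite{CTP}, for one symmetric matrix. It takes row-wise bounds on the powers of the noise as a hypothesis (Assumption 4 there), to be supplied by a modification of the moment computation in \cite{EKYY}. It then uses the Davis--Kahan theorem, a Procrustes alignment and two approximate commutation estimates. Here Proposition \ref{noise}(iv) and a row sum bound replace the hypothesis, and the identities of Proposition \ref{identities} replace the other steps. A leave-one-out proof needs a second perturbation analysis, comparing the singular vectors of $\mA$ with those of each auxiliary matrix. Our only decoupling is the familiar one of deleting a term from a linear sum. Both earlier methods reach polylogarithmic degrees, and ours does not; the theorems of \cite{JRD} concern degrees of order roughly $n^{1/2}$ or more.

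The theorems of \cite{JRD} assert only that suitable transformations exist. For readers who use the particular ones constructed there, we check that for fixed $k$ they are interchangeable with \eqref{defL}. This is the usual alignment calculation, and the Appendix does not depend on it. Let $\mP=\mU_\mP\mSig_\mP\mV_\mP^\top$ be a rank $d$ singular value decomposition, put $\mB_1=\mU_\mP^\top\mU$ and $\mB_2=\mV_\mP^\top\mV$, and let $\mW$ be the orthogonal polar factor of $\mB_1+\mB_2$. The matrix $\mL'$ of \cite{JRD} is determined by $\mX\mL'=\mU_\mP\mSig_\mP^{1/2}\mW$. By Propositions \ref{noise}(i) and \ref{vectors}(i), the matrices
\[
\mB_1\mSig-\mSig_\mP\mB_2=\mU_\mP^\top(\mA-\mP)\mV,\qquad \mB_2\mSig-\mSig_\mP\mB_1=\mV_\mP^\top(\mA-\mP)^\top\mU
\]
have norm $\lesssim\ell$. Subtracting and reading off entries gives $\|\mB_1-\mB_2\|\lesssim\ell/m$. Since $\|\mB_1^\top\mB_1-\mI\|\lesssim\ell/m$, both $\mB_1$ and $\mB_2$ are within $\mathrm{O}(\ell/m)$ of $\mW$. Hence $\|\mW\mSig-\mSig_\mP\mW\|\lesssim\ell$ and, again entrywise, $\|\mW\mSig^{1/2}-\mSig_\mP^{1/2}\mW\|\lesssim\ell m^{-1/2}$. Therefore
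\[
\mL^{-1}\mL'=\mSig^{-1/2}\mB_1^\top\mSig_\mP^{1/2}\mW=\mI+\mathrm{O}(\ell/m).
\]
This matrix moves a row of norm $\mathrm{O}(\rho^{1/2})$ by $\mathrm{o}(n^{-1/2})$, so both theorems also hold for $\mL'$ and $\mR_r'=\mLam_{\epsilon,r}^\top(\mL')^{-\top}$.

\section{Conclusion}\label{sec:conclusion}

When degrees grow polynomially, uniform consistency and asymptotic normality of the UASE follow from the singular vector equations and Bernstein's inequality. Undirected, directed and bipartite layers, and both sides of the embedding, are handled by one calculation. We do not know whether an equally short argument reaches polylogarithmic degrees, where the expansion would need an unbounded number of terms.

\begin{thebibliography}{99}\small
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \textit{Ann. Statist.} 48, 2020.
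\bibitem{A16} A. Athreya, C. E. Priebe, M. Tang, V. Lyzinski, D. J. Marchette and D. L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. \textit{Sankhya A} 78, 2016.
\bibitem{BN} J. Bai and S. Ng. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254, 2020.
\bibitem{BSG} M. Baum, F. Sanna Passino and A. Gandy. Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. Preprint, 2024.
\bibitem{CTP} J. Cape, M. Tang and C. E. Priebe. Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \textit{Biometrika} 106, 2019. arXiv:1802.00381.
\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan and C. Ma. Spectral methods for data science: a statistical perspective. \textit{Found. Trends Mach. Learn.} 14, 2021.
\bibitem{CCS} J. Corneck, E. A. K. Cohen and F. Sanna Passino. Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784, 2026.
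\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis--Kahan. \textit{Algorithmic Learning Theory}, 2018. arXiv:1706.06516.
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. \textit{Ann. Probab.} 41, 2013.
\bibitem{GJR} I. Gallagher, A. Jones and P. Rubin-Delanchy. Spectral embedding for dynamic networks with stability guarantees. \textit{NeurIPS}, 2021.
\bibitem{JRD} A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.
\bibitem{LATLP} K. Levin et al. A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355, 2017.
\bibitem{L17} V. Lyzinski, M. Tang, A. Athreya, Y. Park and C. E. Priebe. Community detection and classification in hierarchical stochastic blockmodels. \textit{IEEE Trans. Netw. Sci. Eng.} 4, 2017.
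\bibitem{RCTP} P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. \textit{J. R. Stat. Soc. B} 84, 2022.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \textit{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Xie} F. Xie. Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840, 2021.
\bibitem{ZT} R. Zheng and M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306, 2022.
\end{thebibliography}

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

We use Weyl's inequality $|\sigma_j(\mM)-\sigma_j(\mN)|\le\|\mM-\mN\|$ and the elementary bounds
\[
\tti{\mM}\le\|\mM\|,\qquad \tti{\mM\mN}\le\tti{\mM}\|\mN\|,\qquad \tti{\mM\mN}\le\|\mM\|_\infty\tti{\mN}.
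\]
We also use Bernstein's inequality \cite[Theorem 1.6.2]{Tropp}. Let $\mM_e$ be independent centred $p_1\times p_2$ matrices with $\|\mM_e\|\le\beta$, and let $v$ bound the norms of $\sum\mathbb{E}[\mM_e\mM_e^\top]$ and $\sum\mathbb{E}[\mM_e^\top\mM_e]$; one may always take $v=\sum\mathbb{E}\|\mM_e\|^2$. Then $\mathbb{P}(\|\sum\mM_e\|\ge t)\le(p_1+p_2)\exp(-t^2/(2v+2\beta t/3))$. For dimensions polynomial in $n$, this gives
\begin{equation}\label{bernstein}
\Bigl\|\sum\mM_e\Bigr\|\lesssim(v\ell)^{1/2}+\beta\ell,
\end{equation}
simultaneously for polynomially many such sums.

Let $\Omega_n$ be the event that every empirical mixed moment of order at most four of the samples $(\xi_i)$ and $(\upsilon^{(r)}_j)$, $r\le\kappa$, is within $n^{-1/4}$ of its expectation. By \eqref{bernstein}, $\mathbb{P}(\Omega_n^c)$ decays faster than any power of $n$. \textit{We condition on latent positions in $\Omega_n$ until the last paragraph of the Appendix.} No constant below depends on the choice of these positions.

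Write $\mP=\mX\mZ^\top$, where $\mZ$ stacks the blocks $\mY^{(r)}\mLam_{\epsilon,r}^\top$ vertically. The rows of $\mX$ and $\mZ$ have norm $\mathrm{O}(\rho^{1/2})$. For $\mZ$ this is uniform in $r$, because $(\mLam_r\my)^\top\Delta_X(\mLam_r\my)=\mathbb{E}(\xi^\top\mLam_r\my)^2\le1$. Moreover,
\begin{equation}\label{gram}
\mX^\top\mX=m(\Delta_X+\mathrm{o}(1)),\qquad \mZ^\top\mZ\succeq m(\Delta_{\mLam,Y}+\mathrm{o}(1)),
\end{equation}
with equality in the second relation if $\sum_{r>\kappa}\epsilon_r^2\to0$. Both $\Delta_X$ and $\Delta_{\mLam,Y}$ are positive definite, so $\sigma_d(\mP)\ge\sigma_d(\mX)\sigma_d(\mZ)=\Omega(m)$. Put $\mE=\mA-\mP=[\mE^{(1)}|\cdots|\mE^{(k)}]$ and
\[
\mU_0=\mX(\mX^\top\mX)^{-1/2},\quad \mV_0=\mZ(\mZ^\top\mZ)^{-1/2},\quad
\mQ=\begin{pmatrix}\mU_0&\mathbf{0}\\\mathbf{0}&\mV_0\end{pmatrix},\quad
\mH=\begin{pmatrix}\mathbf{0}&\mE\\\mE^\top&\mathbf{0}\end{pmatrix}.
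\]
Then $\mQ$ has orthonormal columns and $\tti{\mQ}\lesssim n^{-1/2}$.

The first proposition collects all the concentration estimates that we need. When $k$ is fixed, $s$ may be read as a constant.

\begin{proposition}\label{noise} The following bounds hold:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\|\mH\|\lesssim(sm\ell)^{1/2}=m\delta$ and $\|\mU_0^\top\mE\mV_0\|\lesssim s\ell$;
\item $\|\mH\|_\infty\lesssim sm$ and $\|\mE^{(r)\top}\|_\infty\lesssim\tau_rm$;
\item $\tti{\mH\mQ}\lesssim(\rho\ell)^{1/2}$ and $\tti{\mE^{(r)\top}\mU_0}\lesssim(\tau_r\rho\ell)^{1/2}$;
\item $\tti{\mH^2\mQ}\lesssim sm\ell n^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call an entry of $\mH$ a \textit{loop} if it comes from the diagonal of a directed or undirected layer. Loops are deterministic and all other entries are centred, so the loops form the symmetric matrix $\mathbb{E}\mH$, and $\|\mathbb{E}\mH\|\le\|\mathbb{E}\mH\|_\infty\le s\rho$. The entries in any one row of $\mH$ are independent and bounded by $1$ in absolute value. Those from layer $r$ satisfy $\mathbb{E}\mH_{ab}^2\le\mathbb{E}|\mH_{ab}|\le2\epsilon_r\rho$. These expectations sum to $\mathrm{O}(sm)$ along a row of $\mH$, and to $\mathrm{O}(\epsilon_rm)$ along a row of $\mE^{(r)\top}$.
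\begin{enumerate}[label=\normalfont(\roman*)]
\item Write $\mH-\mathbb{E}\mH$ as a sum of independent symmetric matrices, one for each possible edge. Each has at most one non-zero entry per row, so its square is diagonal, and \eqref{bernstein} applies with $\beta=1$ and $v\lesssim sm$. In the corresponding sum for $\mU_0^\top\mE\mV_0$, each centred edge variable multiplies a matrix of norm $\mathrm{O}(1/n)$, so $\beta\lesssim1/n$ and $v\lesssim n^{-2}\cdot nsm=s\rho$. In both cases the loops add at most $s\rho$.

\item By \eqref{bernstein}, a sum of independent $[0,1]$-valued variables with total mean $\mu$ is $\lesssim\mu+\ell$. Apply this to each absolute row sum.

\item Apply \eqref{bernstein} to each row with $\beta\lesssim n^{-1/2}$, noting that $\ell n^{-1/2}=(\rho\ell\cdot\ell/m)^{1/2}$. As $\|\mQ\|_F^2=2d$, we have $v\lesssim\rho$ for the first bound and $v\lesssim\epsilon_r\rho$ for the second. The loops add $\mathrm{O}(s\rho n^{-1/2})=\mathrm{O}(\rho)$ to the first and $\mathrm{O}(n^{-1/2})$ to the second.

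\item Fix a row $a$, and let $J$ be the set of $b$ for which $\mH_{ab}$ lies in an off-diagonal block and is not a loop. Writing $\mQ_c$ for row $c$ of $\mQ$ and $\mw_b=\sum_{c\ne a}\mH_{bc}\mQ_c$, we have
\[
(\mH^2\mQ)_a=\sum_{b\in J}\mH_{ab}\mw_b+\sum_{b\in J}\mH_{ab}^2\mQ_a+\sum_{b\notin J}\mH_{ab}(\mH\mQ)_b .
\]
The second sum has norm $\lesssim smn^{-1/2}$ by (ii), and the third has norm $\lesssim s\rho(\rho\ell)^{1/2}$ by (iii). The family $(\mw_b)_{b\in J}$ is independent of row $a$, because it involves none of the same edges. This needs checking only in an undirected layer met by row $a$. There, row $a$ consists of the edges at one node, and $\mH_{bc}$ with $b\in J$ and $c\ne a$ involves only other nodes. By (iii),
\[
\max_b\|\mw_b\|\le\tti{\mH\mQ}+\tti{\mQ}\lesssim(\rho\ell)^{1/2}.
\]
Conditional on $(\mw_b)_{b\in J}$, inequality \eqref{bernstein} bounds the norm of the first sum by a constant times
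\[
\bigl((sm\ell)^{1/2}+\ell\bigr)\max_{b\in J}\|\mw_b\|\lesssim s^{1/2}m\ell n^{-1/2}.
\]
A union bound over $a$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

The next two propositions are deterministic consequences of these bounds. Define
\[
\mPsi=\begin{pmatrix}\mU\\\mV\end{pmatrix},\qquad
\mPsi_\perp=\begin{pmatrix}\mU_\perp\\\mV_\perp\end{pmatrix}=(\mI-\mQ\mQ^\top)\mPsi .
\]
The blocks of $\mH\mPsi$ are $\mE\mV$ and $\mE^\top\mU$, and those of $\mH\mPsi_\perp$ are $\mE\mV_\perp$ and $\mE^\top\mU_\perp$.

\begin{proposition}\label{vectors} The following bounds hold:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\|\mSig^{-1}\|\lesssim1/m$, $\|\mPsi_\perp\|\lesssim\delta$ and $\|\mU^\top\mE\mV\|\lesssim s\ell\le m^{1/2}\eta$;
\item $\tti{\mH\mPsi}\lesssim m^{1/2}\theta$ and $\tti{\mH\mPsi_\perp}\lesssim\rho^{1/2}\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
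(i) Since $\|\mE\|\lesssim m\delta$ and $\delta\to0$, Weyl's inequality gives $\|\mSig^{-1}\|\lesssim1/m$. The singular vector equations are
\begin{equation}\label{svd}
\mU\mSig=\mX\mZ^\top\mV+\mE\mV,\qquad \mV\mSig=\mZ\mX^\top\mU+\mE^\top\mU .
\end{equation}
Stacking them shows that, for some $2d\times d$ matrix $\mC$,
\begin{equation}\label{fixed}
\mPsi=\mQ\mC+\mD,\qquad\text{where }\mD=\mH\mPsi\mSig^{-1}.
\end{equation}
Here $\|\mD\|\lesssim\delta$, and so $\|\mC\|=\|\mPsi-\mD\|\lesssim1$. As $\mPsi_\perp=(\mI-\mQ\mQ^\top)\mD$, we obtain $\|\mPsi_\perp\|\lesssim\delta$. Consequently
\[
\|\mU^\top\mE\mV\|\le\|\mU_0^\top\mE\mV_0\|+\|\mE\|\bigl(\|\mU_\perp\|+\|\mV_\perp\|\bigr)\lesssim s\ell .
\]

(ii) Substituting \eqref{fixed} repeatedly into $\mH\mD=\mH^2\mPsi\mSig^{-1}$ gives
\[
\mH\mD=\sum_{t=2}^{q-1}\mH^t\mQ\mC\mSig^{1-t}+\mH^q\mPsi\mSig^{1-q}.
\]
In the sum we use $\tti{\mH^t\mQ}\le\|\mH\|_\infty^{t-2}\tti{\mH^2\mQ}\lesssim(sm)^{t-1}\ell n^{-1/2}$, and we bound the last term by its spectral norm. By \eqref{rates},
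\[
\tti{\mH\mD}\lesssim s^{q-2}\ell n^{-1/2}+m\delta^q=\rho^{1/2}\eta .
\]
It follows that
\begin{align*}
\tti{\mH\mPsi}&=\tti{\mH\mQ\mC+\mH\mD}\lesssim(\rho\ell)^{1/2}+\rho^{1/2}\eta=m^{1/2}\theta,\\
\tti{\mH\mPsi_\perp}&=\tti{\mH\mD-\mH\mQ\mQ^\top\mD}\lesssim\rho^{1/2}\eta+(\rho\ell)^{1/2}\delta\lesssim\rho^{1/2}\eta.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{identities}
The matrices $\mX^\top\mU$ and $\mZ^\top\mV$ have inverses of norm $\lesssim m^{-1/2}$, and the transformations \eqref{defL} satisfy
\begin{align}
\mY^{(r)}_\mA-\mY^{(r)}\mR_r&=\mE^{(r)\top}\mU\mSig^{-1/2},\label{idY}\\
\mX_\mA-\mX\mL&=\bigl(\mI-\mX(\mU^\top\mX)^{-1}\mU^\top\bigr)\mE\mV\mSig^{-1/2},\label{idX}\\
\mX_\mA\mL^{-1}-\mX&=(\mI-\mU\mU^\top)\mE\mV(\mZ^\top\mV)^{-1}.\label{idXinv}
\end{align}
\end{proposition}

\begin{proof}
We have $(\mU_0^\top\mU)^\top(\mU_0^\top\mU)=\mI-\mU_\perp^\top\mU_\perp$, so $\|(\mU_0^\top\mU)^{-1}\|\lesssim1$. The claim for $\mX^\top\mU=(\mX^\top\mX)^{1/2}\mU_0^\top\mU$ now follows from \eqref{gram}, and likewise for $\mZ^\top\mV$.

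Since $\mR_r=\mLam_{\epsilon,r}^\top\mX^\top\mU\mSig^{-1/2}$, identity \eqref{idY} is the $r$th block of the second equation in \eqref{svd}, multiplied by $\mSig^{-1/2}$. For \eqref{idX}, multiply the first equation in \eqref{svd} on the left by $\mI-\mX(\mU^\top\mX)^{-1}\mU^\top$. This annihilates $\mX$ and sends $\mU\mSig$ to $(\mX_\mA-\mX\mL)\mSig^{1/2}$. For \eqref{idXinv}, multiply it instead by $\mI-\mU\mU^\top$. This annihilates $\mU$ and sends $\mX$ to $\mX-\mX_\mA\mL^{-1}$.
\end{proof}

\subsection*{Proof of Theorem \ref{consistency}}
\addcontentsline{toc}{subsection}{Proof of Theorem \ref{consistency}}

\begin{proof}
Since $\tti{\mX(\mU^\top\mX)^{-1}}\lesssim n^{-1/2}$, identity \eqref{idX} and Proposition \ref{vectors} give
\[
\tti{\mX_\mA-\mX\mL}\lesssim m^{-1/2}\bigl(\tti{\mE\mV}+n^{-1/2}\|\mU^\top\mE\mV\|\bigr)\lesssim\theta .
\]
This is the first bound. The third follows because $\|\mL^{-1}\|\le\|\mSig^{-1/2}\|\|\mX\|\lesssim1$.

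Proposition \ref{vectors} also gives $\tti{\mD}\lesssim m^{-1/2}\theta$. Hence, by \eqref{fixed}, Proposition \ref{noise} and the bound $\tau_r\lesssim1$,
\begin{equation}\label{layer}
\tti{\mE^{(r)\top}\mU}\le\tti{\mE^{(r)\top}\mU_0}\|\mC\|+\|\mE^{(r)\top}\|_\infty\tti{\mD}\lesssim(\tau_rm)^{1/2}\theta .
\end{equation}
Together with \eqref{idY}, this proves the second bound.

If $\mLam_{\epsilon,r}$ has rank $d_r$, then $\mR_r\mR_r^+=\mI$ and $\|\mR_r^+\|=1/\sigma_{d_r}(\mR_r)\lesssim\|\mL\|/\epsilon_r$. Also $\|\mL\|^2\lesssim\|\mA\|/m\le(\|\mP\|_F+\|\mE\|)/m\lesssim\epsilon$. Multiplying \eqref{idY} by $\mR_r^+$ therefore gives the fourth bound. When $d_r=d$ the product is
\begin{equation}\label{idYinv}
\mY_\mA^{(r)}\mR_r^{-1}-\mY^{(r)}=\mE^{(r)\top}\mU(\mX^\top\mU)^{-1}\mLam_{\epsilon,r}^{-\top},
\end{equation}
and \eqref{layer} gives the bound without $\epsilon^{1/2}$. All four bounds are uniform over $\Omega_n$, and so they hold unconditionally.
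\end{proof}

\subsection*{Proof of Theorem \ref{CLT}}
\addcontentsline{toc}{subsection}{Proof of Theorem \ref{CLT}}

\begin{proof}
Substitute $\mV=\mZ(\mZ^\top\mZ)^{-1}\mZ^\top\mV+\mV_\perp$ into \eqref{idXinv}, and the analogous expression for $\mU$ into \eqref{idYinv} with $\epsilon_r=1$. This gives
\begin{align*}
\mX_\mA\mL^{-1}-\mX&=\mE\mZ(\mZ^\top\mZ)^{-1}+(\mE\mV_\perp-\mU\mU^\top\mE\mV)(\mZ^\top\mV)^{-1},\\
\mY_\mA^{(r)}\mR_r^{-1}-\mY^{(r)}&=\mE^{(r)\top}\mX(\mX^\top\mX)^{-1}\mLam_r^{-\top}+\mE^{(r)\top}\mU_\perp(\mX^\top\mU)^{-1}\mLam_r^{-\top}.
\end{align*}
As $\eta\to0$, equation \eqref{fixed} gives $\tti{\mU}\lesssim n^{-1/2}+m^{-1/2}\theta\lesssim n^{-1/2}$. By Propositions \ref{vectors} and \ref{identities}, the last term on each line thus has two-to-infinity norm $\lesssim n^{-1/2}\eta$. Up to errors that vanish in probability, the two vectors in the theorem are therefore
\[
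\Bigl(\frac{\mZ^\top\mZ}{m}\Bigr)^{-1}\sum_{r,j}\frac{\mE^{(r)}_{ij}}{m^{1/2}}\,\mLam_{\epsilon,r}\upsilon_j^{(r)}
\qquad\text{and}\qquad
\mLam_r^{-1}\Bigl(\frac{\mX^\top\mX}{m}\Bigr)^{-1}\sum_j\frac{\mE^{(r)}_{ji}}{m^{1/2}}\,\xi_j .
\]
Under the respective hypotheses, the matrices in front converge to $\Delta_{\mLam,Y}^{-1}$ and $\mLam_r^{-1}\Delta_X^{-1}$ by \eqref{gram}, and the loops contribute $\mathrm{O}(m^{-1/2})$. The remaining summands are independent, centred and uniformly $\mathrm{O}(m^{-1/2})$, so Lindeberg's condition holds.

If $\xi_i=\mx$, the covariance of the first sum is, up to $\mathrm{O}(1/n)$ from the loops,
\[
\sum_r\frac{\epsilon_r^3}{n}\sum_jp_{rj}(1-\rho\epsilon_rp_{rj})\,\mLam_r\upsilon_j^{(r)}\upsilon_j^{(r)\top}\mLam_r^\top,\qquad p_{rj}=\mx^\top\mLam_r\upsilon^{(r)}_j .
\]
The layers $r>\kappa$ contribute $\mathrm{O}(\sum_{r>\kappa}\epsilon_r^2)=\mathrm{o}(1)$. The others involve only empirical moments of order at most four, so the covariance converges to $\mGam(\mx)$. In the same way, if $\upsilon^{(r)}_i=\my$, the covariance of the second sum converges to $\mGam_r(\my)$. The Lindeberg--Feller theorem now gives the stated limits along every sequence of configurations in $\Omega_n$ with $\xi_i=\mx$, respectively $\upsilon^{(r)}_i=\my$. For each bounded continuous test function, the convergence is hence uniform over such configurations.

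It remains to average over the other latent positions. We have
\[
\mathbb{E}\sum_n\mathbb{P}(\Omega_n^c\mid\xi_i=\mx)\big|_{\mx=\xi}=\sum_n\mathbb{P}(\Omega_n^c)<\infty,
\]
so $\mathbb{P}(\Omega_n^c\mid\xi_i=\mx)\to0$ for almost every $\mx$. For each such $\mx$, the first limit holds conditional on $\xi_i=\mx$ alone. The same argument applies to $\upsilon_i^{(r)}$.
\end{proof}

\end{document}
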